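\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand\b{\mathbf{b}}
\renewcommand\v{\mathbf{v}}
\renewcommand\o{\mathbf{o}}
\newcommand\w{\mathbf{w}}
\newcommand\one{\mathbf{1}}
\newcommand\SW{\mathrm{SW}}
\DeclareMathOperator{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Linear Bayesian Price of Anarchy of Proportional Allocation
with Independent Concave Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{proportional allocation mechanism} splits each of $m$ divisible
resources in proportion to the bids placed on it, and charges every agent her
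bids. For independently drawn monotone concave valuations, Christodoulou,
Sgouritsa and Tang proved that its Bayesian Price of Anarchy (PoA) is at least
$\sqrt m/2$. We show that the true order is $\Theta(m)$: the PoA is at least
$2(m-3)/21$ with three agents, and at most $m+1$ with any number of agents. Under
complete information, with $m\ge2$ and arbitrarily many concave agents, the PoA is
\emph{exactly} $m$ for correlated equilibria and lies between $m+1-1/m$ and $m+1$
for coarse correlated equilibria. More generally, for valuations that are
subadditive when resources are scaled in disjoint blocks of size at most $d$, we
bound the Bayesian and coarse correlated PoA by $d+1$, and we show that this is
exact in the coarse correlated case. The known bound of $2$ for subadditive
valuations is the case $d=1$. The same conclusions hold for subadditive agents in
the polyhedral environment, when each agent uses at most $d$ resources.
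\end{abstract}

\section{Introduction}

A user of a communication network usually needs capacity on several links at
once, and bandwidth on one link is of little use to her without bandwidth on the
others. Kelly~\cite{Kelly} proposed to sell such resources in separate markets.
Each agent names a payment for each resource, and every resource is divided in
proportion to the payments it attracts. This is the \emph{proportional allocation
mechanism}. Since agents choose their bids selfishly, the outcome need not
maximize social welfare. The loss is measured by the Price of Anarchy
(PoA)~\cite{KP}, the worst ratio between the optimal welfare and the welfare of an
equilibrium.

The standard assumption in this model is that valuations are monotone and concave.
Concavity allows strong complementarities: the rate $\min_j x_j$ along a path is a
concave function of the link shares $x_j$. Nevertheless, Johari and
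Tsitsiklis~\cite{JT} showed that the PoA of pure equilibria is at most $4/3$,
whatever the number $m$ of resources.

In a pure equilibrium every agent knows the competition that she faces on every
resource. The Bayesian model drops this assumption: valuations are drawn
independently, and each agent sees only her own. For one resource, Caragiannis and
Voudouris~\cite{CV} bounded the Bayesian PoA by $2$. For $m$ resources,
Christodoulou, Sgouritsa and Tang~\cite{CST} proved a lower bound of $\sqrt m/2$.
We know of no later improvement of that bound, and of no matching upper bound. Our
main result is that the Bayesian PoA for concave valuations is linear in $m$:
\[
  \frac{2(m-3)}{21}\;\le\;\mathrm{PoA}\;\le\;m+1 .
\]
The lower bound uses three agents and a pure Bayesian equilibrium, and it exceeds
$\sqrt m/2$ for all $m\ge34$. We do not determine the leading constant.

Uncertainty about the competition also arises under complete information, when
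bids are correlated. Here our bounds are sharper. For concave valuations, $m\ge2$
and an unrestricted number of agents, we prove that the correlated PoA is exactly
$m$, and that the coarse correlated PoA lies between $m+1-1/m$ and $m+1$.

Constant bounds are known when complementarities are excluded. Syrgkanis and
Tardos~\cite{ST} obtained $2+\sqrt3$ for lattice submodular valuations, and
Christodoulou et al.~\cite{CST} obtained the tight bound $2$ for subadditive
valuations, both for Bayesian and for coarse correlated equilibria. We show that
this bound of $2$ and our bound of $m+1$ are the two ends of a single theorem.
Call a valuation \emph{$d$-block subadditive} if the resources can be partitioned
into blocks of size at most $d$ so that it is subadditive under scaling of whole
blocks (Definition~\ref{def:block}). Subadditive valuations form the case $d=1$,
and every concave valuation belongs to the case $d=m$. For this class we bound the
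Bayesian and the coarse correlated PoA by $d+1$, and we prove that the latter
equals $d+1$. As a consequence, the same holds for subadditive agents in the
polyhedral environment of Nguyen and Tardos~\cite{NT}, if each agent uses at most
$d$ resources. For pure equilibria, the PoA in that setting is $2$~\cite{CST}.

\medskip
{\bf Related Work.}
The closest work is~\cite{CST}, and we use two ideas from it. The first is to
obstruct an agent who needs all resources by making one random resource expensive.
What is new in our Bayesian instance is the way in which two other agents keep
each other's obstructing bids high while obtaining little welfare. The second is
to bid according to an independent sample of the opponents' bids, and then to
exchange the sample with the actual bids. This technique is due to Feldman, Fu,
Gravin and Lucier~\cite{FFGL} and was adapted to proportional allocation
in~\cite{CST}. We use $d$ samples and one multiplier per block. Our deviations are
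scaled by the optimal share times the expected competing bid, as in~\cite{CV}. For
correlated equilibria we use infinitesimal deviations, following the local
smoothness method of Roughgarden and Schoppmann~\cite{RS}.

For indivisible items, Feige et al.~\cite{MPH} proved that simultaneous first
price auctions have PoA at most $2k$ for MPH-$k$ valuations, another bound that is
linear in the size of the complementarities. For a single divisible resource,
Caragiannis, Fotakis and Skoulakis~\cite{CFS} recently gave variants of
proportional allocation whose pure PoA is arbitrarily close to $1$. We consider
only the original mechanism.

\section{Preliminaries}

We consider $n$ agents and $m$ divisible resources, each available in one unit. A
\emph{valuation} is a non-decreasing function $v:[0,1]^m\to\mathbb R_+$ with
$v(\mathbf 0)=0$. Inequalities between vectors are coordinatewise. A function $F$
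is \emph{subadditive} if $F(y+y')\le F(y)+F(y')$ whenever $y$, $y'$ and $y+y'$ lie
in its domain.

Agent $i$ has a valuation $v_i$ and places a bid $b_{ij}\ge0$ on each resource
$j$. We call $p_{ij}=\sum_{k\ne i}b_{kj}$ the \emph{price} that she faces on $j$.
Her shares and her utility are
\[
  x_{ij}=\frac{b_{ij}}{b_{ij}+p_{ij}},\qquad
  u_i(\b)=v_i(x_i)-\sum_j b_{ij}.
\]
A resource with no positive bid is divided in some way that is fixed in advance;
our results hold for every such choice. When the agent is clear, $x(a,p)$ denotes
her vector of shares when she bids $a$ against prices $p$. We will often use that,
for scalars $c\ge p>0$,
\begin{equation}\label{eq:br}
  s\mapsto \frac{cs}{s+p}-s \quad\text{is maximized over $s\ge0$ at}\quad
  s=\sqrt{cp}-p .
\end{equation}

{\bf Equilibria.}
For fixed valuations, a random bid profile $\b$ is a \emph{coarse correlated
equilibrium} if $\E[u_i(\b)]\ge\E[u_i(a,\b_{-i})]$ for every agent $i$ and every
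fixed bid vector $a$. It is a \emph{correlated equilibrium} if this remains true
when $a$ may be a function of $b_i$. In the \emph{Bayesian} setting the valuations
$v_i\sim D_i$ are independent, and each agent bids as a function of her own
valuation and of private randomness. These strategies form a \emph{Bayesian Nash
equilibrium} if no agent, given her valuation, can raise her expected utility by
changing her bid. In all three cases, randomizing the deviation with independent
coins cannot help either. All maps are assumed to be measurable.

\medskip
{\bf Price of Anarchy.}
The \emph{social welfare} of an allocation is $\sum_i v_i(x_i)$. We write
$\SW(\b)$ for the welfare under bids $\b$, and $\SW(\o)$ for the welfare of an
optimal allocation $\o=\o^{\v}$, which we assume to have finite
expectation.\footnote{If the optimum is not attained, apply our upper bound proofs
to nearly optimal allocations. They use only that $\o$ is feasible.} For a given
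$m$, a class of valuations and a type of equilibrium, the PoA is the supremum of
$\E[\SW(\o)]/\E[\SW(\b)]$ over all numbers of agents, all instances and all
equilibria.

Given an equilibrium, let $\beta_j=\E[\sum_i b_{ij}]$. This is finite, because
bidding zero guarantees non-negative utility. To bound the PoA by $\rho$, it
suffices to prove for every agent $i$ and every $\varepsilon>0$ that
\begin{equation}\label{eq:goal}
  \E[u_i(\b)]\;\ge\;\frac1\rho\,\E[v_i(o_i)]-\sum_j\E[o_{ij}]\,(\beta_j+\varepsilon).
\end{equation}
Indeed, $\E[\SW(\b)]=\sum_i\E[u_i(\b)]+\sum_j\beta_j$ and $\sum_i o_{ij}\le1$, so
adding up~\eqref{eq:goal} gives $\E[\SW(\b)]\ge\E[\SW(\o)]/\rho-m\varepsilon$.

\section{Concave Valuations}

This section contains our results for concave valuations, starting with the main
theorem.

\begin{theorem}\label{thm:main}
For independent concave valuations on $m$ resources, the Bayesian PoA of the
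proportional allocation mechanism is at least $2(m-3)/21$ and at most $m+1$. The
lower bound holds already for pure Bayesian equilibria with three agents.
\end{theorem}

The upper bound is the case $d=m$ of Theorem~\ref{thm:blockUB}, which is proved in
Section~\ref{sec:block}. We prove the lower bound here, and then turn to
correlated and coarse correlated equilibria.

\subsection{Bayesian lower bound}

In the instance of~\cite{CST}, the agent who bids on a random resource competes
only with the agent who needs everything. The latter must therefore bid enough to
keep the price up, and she ends up with a share of order $1/\sqrt m$. In our
instance she bids nothing. Two other agents each make a random resource expensive,
and in doing so they also obstruct each other. With probability $\Theta(1/m)$ an
agent has a rare type, who stops obstructing her opponent and competes for the
opponent's expensive resource instead. The opponent earns almost all of her value
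in this event, so she chooses her bid as if the competition were always present.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The bound is below $1$ for $m\le13$, so assume $m\ge14$. Let
$M=\lfloor m/2\rfloor\ge7$, and let $R_1,R_2$ be disjoint sets of $M$ resources
each. If a resource is left over, nobody values it or bids on it. For
$\varepsilon\in(0,1)$, put
\[
  V=M(1+\varepsilon)^2+3,\qquad \pi=\frac3V,\qquad W=\frac{9M}{4(1-\pi)}.
\]
Then $\pi<3/10$, and
\begin{equation}\label{eq:param}
  \pi V=3,\qquad \frac{(1-\pi)V}{M}=(1+\varepsilon)^2,\qquad
  \frac{(1-\pi)W}{M}=\frac94 .
\end{equation}
Each agent $i\in\{1,2\}$ independently draws one of the following types. Bids that
are not listed are zero.
\begin{itemize}
\item For each $j\in R_i$, with probability $(1-\pi)/M$ she has the \emph{common
type $j$}, with valuation
\[
  V\cdot\min\Big\{\tfrac32x_j,\ \min_{k\in R_{3-i}}x_k\Big\}.
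\]
She bids $1$ on $j$ and $\varepsilon$ on every resource of $R_{3-i}$.
\item With probability $\pi$ she has the \emph{rare type}, with valuation
$W\cdot\min_{k\in R_{3-i}}x_k$. She bids $1/2$ on every resource of $R_{3-i}$.
\end{itemize}
Agent $3$ has the valuation $2M\cdot\min_{k\in R_1\cup R_2}x_k$ and bids zero. All
these valuations are minima of non-negative linear functions, and hence concave.
We verify that the bids form an equilibrium. By symmetry, it is enough to consider
agents $1$ and $3$.

Suppose that agent $1$ has the common type $j$. If agent $2$ has the common type
$k$, the price of $k$ is $1$. If agent $2$ has the rare type, the price of $j$ is
$1/2$. We bound the minimum in the valuation by the term for $k$ in the first
case, and by the term for $j$ in the second. By~\eqref{eq:param}, the expected
utility of any bid $a$ is then at most
\begin{equation}\label{eq:common}
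  \sum_{k\in R_2}\left((1+\varepsilon)^2\frac{a_k}{a_k+1}-a_k\right)
  +\left(\frac92\cdot\frac{a_j}{a_j+1/2}-a_j\right).
\end{equation}
By~\eqref{eq:br}, this is maximized at $a_k=\varepsilon$ and $a_j=1$, which is the
prescribed bid. Moreover, the utility of that bid equals~\eqref{eq:common}.
Against the common type $k$, it obtains $x_k=\varepsilon/(1+\varepsilon)$,
$x_j=1/(1+\varepsilon)$ and all of $R_2\setminus\{k\}$, so the term for $k$ is the
minimum. Against the rare type, it obtains $x_j=2/3$ and all of $R_2$, so every
term equals $1$. Hence the prescribed bid is a best response.

Suppose that agent $1$ has the rare type. Her value never exceeds $W$, so the
expected utility of a bid $a$ is at most
\[
  \pi W+\sum_{k\in R_2}\left(\frac94\cdot\frac{a_k}{a_k+1}-a_k\right),
\]
which is maximized at $a_k=1/2$. The prescribed bid attains this bound, since its
value is $W/3$ against every common type and $W$ against the rare type.

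Now let agent $3$ bid $a$. Write $s_i=\sum_{k\in R_i}a_k$ and $s=s_1+s_2$. Her
share of a resource $k$ with price $p>0$ is at most $a_k/p$. There are three
cases.
\begin{itemize}
\item The other agents have common types $j$ and $k$. Both resources have price at
least $1$, so her value is at most $M(a_j+a_k)$. The average over $j$ and $k$ is
$s$.
\item Agent $i$ has a common type $j$ and agent $3-i$ has the rare type. The price
of $j$ is $3/2$, so her value is at most $\frac43Ma_j$. The average over $j$ is
$\frac43s_i$.
\item Both have the rare type. Every resource of $R_1\cup R_2$ has price $1/2$, so
her value is at most $4M\min_{k\in R_1\cup R_2}a_k\le2s$.
\end{itemize}
Her expected value is therefore at most
\[
  \Big((1-\pi)^2+\tfrac43\pi(1-\pi)+2\pi^2\Big)s
  =\Big(1-\tfrac23\pi+\tfrac53\pi^2\Big)s\le s,
\]
because $\pi\le2/5$. She pays at least $s$, so bidding zero is a best response,
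and it gives her value zero. Thus we have a Bayesian Nash equilibrium.

It remains to compute its welfare. Summing over the four combinations of common
and rare types, each of agents $1$ and $2$ has expected value
\[
  (1-\pi)^2V\frac{\varepsilon}{1+\varepsilon}+(1-\pi)\pi V
  +\pi(1-\pi)\frac W3+\pi^2W .
\]
As $\varepsilon\to0$, we have $\pi\to\pi_0=3/(M+3)$ and $\pi W\to27/4$. So the
expected welfare tends to
\[
  2\Big(3(1-\pi_0)+\tfrac94(1-\pi_0)+\tfrac{27}4\pi_0\Big)
  =\frac{21}2+\frac9{M+3}.
\]
Giving everything to agent $3$ yields welfare $2M$. Hence
\[
  \mathrm{PoA}\ge\frac{4M}{21+18/(M+3)}\ge\frac{4(M-1)}{21}\ge\frac{2(m-3)}{21}.
  \qedhere
\]
\end{proof}

\begin{remark}
Two agents suffice for a linear lower bound. Deleting agent $3$ changes neither
the equilibrium nor its welfare, and the optimum is still at least
$\min\{V,W\}\ge M$. This gives $(m-3)/21$.
\end{remark}

\subsection{Correlated upper bound}

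In a correlated equilibrium, a deviation may depend on the recommended bid. We let
each agent move slightly from that bid towards one that aims at her optimal share.
The effect is described by the function
\[
  \varphi(z)=\begin{cases}1-z/4,&0\le z\le2,\\ 1/z,&z\ge2.\end{cases}
\]
It is convex and decreasing, with values in $(0,1]$. Minimizing a quadratic shows
that
\begin{equation}\label{eq:phi}
  \varphi(z)=\min_{t\in[0,1]}\Big(t+\frac{(1-t)^2}{z}\Big)\qquad\text{for }z>0.
\end{equation}

\begin{lemma}\label{lem:local}
Let $v$ be a concave valuation, $o\in[0,1]^m$, $b,p\in\mathbb R_+^m$, and
$\mu_j>0$ for all $j$. For $\tau\in(0,1)$, define
\[
  a^\tau_j=(1-\tau)b_j+\tau o_j(b_j+\mu_j),\qquad
  \Delta_\tau=\frac{v(x(a^\tau,p))-(1-\tau)\,v(x(b,p))}{\tau}.
\]
Then $\Delta_\tau\ge0$, and $\liminf_{\tau\to0}\Delta_\tau\ge\varphi(Z)\,v(o)$,
where $Z=\max_jp_j/\mu_j$.
\end{lemma}

\begin{proof}
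Write $x=x(b,p)$, $x^\tau=x(a^\tau,p)$ and $w^\tau=(x^\tau-(1-\tau)x)/\tau$. We
first show that, for every $j$,
\begin{equation}\label{eq:w}
  w^\tau_j\ge0\qquad\text{and}\qquad\liminf_{\tau\to0}w_j^\tau\ge\varphi(Z)\,o_j .
\end{equation}
Suppose that $p_j=0$. If $b_j=o_j=0$, then nobody bids on $j$ before or after the
deviation, and $w^\tau_j=x_j\ge0$. Otherwise $a_j^\tau>0$, so $x_j^\tau=1$ and
$w_j^\tau\ge1$. In both cases \eqref{eq:w} holds.

Suppose that $p_j>0$. From $a_j^\tau\ge(1-\tau)b_j$ we get
$x_j^\tau\ge(1-\tau)x_j$, that is, $w_j^\tau\ge0$. Differentiating $x_j^\tau$ at
$\tau=0$ gives
\begin{align*}
  \lim_{\tau\to0}w_j^\tau
  &=x_j+\frac{p_j}{(b_j+p_j)^2}\big(o_j(b_j+\mu_j)-b_j\big)\\
  &=x_j^2+o_j\Big(x_j(1-x_j)+(1-x_j)^2\frac{\mu_j}{p_j}\Big)\\
  &\ge o_j\Big(x_j+(1-x_j)^2\frac{\mu_j}{p_j}\Big)
  \;\ge\; o_j\,\varphi(p_j/\mu_j)\;\ge\; o_j\,\varphi(Z).
\end{align*}
The three inequalities use $o_j\le1$, equation~\eqref{eq:phi} and the monotonicity
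of $\varphi$. This proves~\eqref{eq:w}.

Let $\theta_\tau$ be the largest $\theta\in[0,1]$ with $w^\tau\ge\theta o$.
By~\eqref{eq:w}, it exists and $\liminf_{\tau\to0}\theta_\tau\ge\varphi(Z)$. Since
$v$ is non-decreasing and concave, and $v(\mathbf0)=0$,
\[
  v(x^\tau)\ge v\big((1-\tau)x+\tau\theta_\tau o\big)
  \ge(1-\tau)v(x)+\tau\theta_\tau v(o).
\]
So $\Delta_\tau\ge\theta_\tau v(o)$, which gives both claims.
\end{proof}

\begin{theorem}\label{thm:ceUB}
For concave valuations on $m\ge2$ resources, the correlated PoA of the
proportional allocation mechanism is at most $m$.
\end{theorem}

\begin{proof}
Fix a correlated equilibrium, an agent $i$ and $\varepsilon>0$. Apply
Lemma~\ref{lem:local} to every realization of $(b_i,p_i)$, with $v=v_i$, $o=o_i$
and $\mu_j=\E[p_{ij}]+\varepsilon$. The bid $a^\tau$ is a function of $b_i$ alone,
and $\E[b_{ij}]+\mu_j=\beta_j+\varepsilon$. The equilibrium condition gives
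\[
  \E[u_i(\b)]\ge\E[u_i(a^\tau,\b_{-i})]
  =(1-\tau)\E[u_i(\b)]
  +\tau\Big(\E[\Delta_\tau]-\sum_jo_{ij}(\beta_j+\varepsilon)\Big).
\]
Hence $\E[u_i(\b)]\ge\E[\Delta_\tau]-\sum_jo_{ij}(\beta_j+\varepsilon)$ for every
$\tau\in(0,1)$. Also, $\E[Z]\le\sum_j\E[p_{ij}]/\mu_j\le m$. By Fatou's lemma and
Jensen's inequality,
\[
  \liminf_{\tau\to0}\E[\Delta_\tau]\ge\E[\varphi(Z)]\,v_i(o_i)
  \ge\varphi(m)\,v_i(o_i)=\frac{v_i(o_i)}m .
\]
This is~\eqref{eq:goal} with $\rho=m$.
\end{proof}

\subsection{Correlated and coarse correlated lower bounds}

Our remaining lower bounds all come from one construction. A group of identical
agents needs equal shares of all resources. Competition within the group fixes how
much its members spend, but not where they spend it. A correlation device can thus
put almost all of the spending on one random resource.

\begin{lemma}\label{lem:gadget}
Let $m\ge2$, $P>0$, $\kappa>1$ and $y\in[0,1)$. Let $f:[0,1]\to\mathbb R_+$ be
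non-decreasing with $f(0)=0$, and suppose that
\begin{equation}\label{eq:cond}
  f(y)-\kappa P\frac y{1-y}\;\ge\;f(z)-mP\frac z{1-z}
  \qquad\text{for all }z\in[0,1).
\end{equation}
Then for every $N\ge2$ there is a $W>0$ such that the game with one agent of
valuation $f(\min_jx_j)$ and $N$ agents of valuation $W\min_jx_j$ has a coarse
correlated equilibrium with welfare
\[
  f(y)+\kappa P\,\frac{N}{N-1+y}.
\]
If $y=0$, this is also a correlated equilibrium.
\end{lemma}

\begin{proof}
Call the first agent $0$ and the others her \emph{rivals}. Put
\[
  T=\frac{\kappa P}{1-y},\qquad Q=T-\frac{(1-y)T}N,\qquad W=\frac{T^2}Q .
\]
Draw a resource $J$ uniformly at random. Let $\omega_J=1/\kappa$, and let
$\omega_j=(1-1/\kappa)/(m-1)$ for $j\ne J$. These weights are positive and sum to
$1$. Agent $0$ bids $yT\omega$, and every rival bids $(1-y)T\omega/N$. So agent
$0$ receives a share $y$ of every resource and each rival a share $(1-y)/N$. The
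welfare is $f(y)+(1-y)W$, which is the stated amount.

A rival faces the prices $Q\omega$. If she places a bid $a$ of total $s$, then
$a_j\le s\omega_j$ for some $j$, and so her utility is at most $Ws/(s+Q)-s$.
By~\eqref{eq:br}, this is largest at $s=T-Q=(1-y)T/N$, and her prescribed bid
attains that value. She therefore cannot gain, even if she knows $J$.

The utility of agent $0$ is $f(y)-yT$, the left side of~\eqref{eq:cond}. The price
she faces on $J$ is $(1-y)T/\kappa=P$. Consider a fixed bid $a$, and let
$z_j=a_j/(a_j+P)$, so that $a_j=Pz_j/(1-z_j)$. Her value is at most $f(z_J)$, so
her expected utility is at most
\[
  \frac1m\sum_j\Big(f(z_j)-mP\frac{z_j}{1-z_j}\Big).
\]
By~\eqref{eq:cond}, she does not gain. If $y=0$, her prescribed bid is constant,
so every function of it is a fixed bid.
\end{proof}

We will twice choose $P=m/(m+1)^2$. For this value, the AM--GM inequality gives,
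for all $z\in[0,1)$,
\begin{equation}\label{eq:amgm}
  z-mP\frac z{1-z}=1+mP-(1-z)-\frac{mP}{1-z}
  \le\big(1-\sqrt{mP}\big)^2=\frac1{(m+1)^2}.
\end{equation}

\begin{theorem}\label{thm:complete}
For concave valuations on $m\ge2$ resources, the correlated PoA of the
proportional allocation mechanism is exactly $m$. The coarse correlated PoA is
greater than $m+1-1/m$ and at most $m+1$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:ceUB} and the case $d=m$ of
Theorem~\ref{thm:blockUB}. For the lower bounds we apply Lemma~\ref{lem:gadget}
with $f(z)=z$. All valuations are then concave, and the optimal welfare is at
least $1$.

For correlated equilibria, take $y=0$ and $P=1/m$. Condition~\eqref{eq:cond} reads
$0\ge z-z/(1-z)$, which is true. The welfare tends to $1/m$ as $N\to\infty$ and
$\kappa\to1$.

For coarse correlated equilibria, take $y=1/(m(m+1))$ and $P=m/(m+1)^2$. Since
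$y<1/(m+1)$, we can choose $\kappa$ with $1<\kappa\le(1-y)(m+1)/m$. Then
$\kappa P/(1-y)\le1/(m+1)$, so the left side of~\eqref{eq:cond} is at least
$ym/(m+1)=1/(m+1)^2$. By~\eqref{eq:amgm}, the condition holds. As $N\to\infty$ and
$\kappa\to1$, the welfare tends to $y+P$, and
\[
  \frac1{y+P}=m+1-\frac{m+1}{m^2+m+1}>m+1-\frac1m.\qedhere
\]
\end{proof}

\section{Block Subadditive Valuations}\label{sec:block}

We now introduce a class that contains both the subadditive and the concave
valuations, and determine its coarse correlated PoA. Given a partition
$S_1,\dots,S_r$ of the resources into blocks and vectors $y\in[0,1]^r$ and
$o\in[0,1]^m$, let $y\circ o$ be the vector whose $j$-th coordinate is
$y_\ell o_j$ for $j\in S_\ell$.

\begin{definition}\label{def:block}
A valuation $v$ is \emph{$d$-block subadditive} if there is a partition
$S_1,\dots,S_r$ of the resources into blocks of size at most $d$ such that, for
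every $o\in[0,1]^m$, the function $y\mapsto v(y\circ o)$ is subadditive on
$[0,1]^r$.
\end{definition}

The partition may differ between agents, and between the possible valuations of
one agent.

\begin{proposition}\label{prop:class}
\leavevmode
\begin{enumerate}
\item[(i)] A valuation is $1$-block subadditive if and only if it is subadditive.
\item[(ii)] Let $S_1,\dots,S_r$ be a partition into blocks of size at most $d$,
and let $g_\ell$ be a concave valuation that depends only on the resources in
$S_\ell$. If $f:\mathbb R_+^r\to\mathbb R_+$ is non-decreasing and subadditive
with $f(\mathbf0)=0$, then $f(g_1(x),\dots,g_r(x))$ is $d$-block subadditive.
\item[(iii)] Every concave valuation is $m$-block subadditive.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), the map $y\mapsto y\circ o$ is linear, so composing with it preserves
subadditivity. The converse follows by taking $o=\one$. For (ii), the function
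$t\mapsto g_\ell(to)$ is concave on $[0,1]$ and vanishes at $0$, so it is
subadditive. Hence the vector $G(y)=(g_\ell(y_\ell o))_\ell$ satisfies
$G(y+y')\le G(y)+G(y')$, and
\[
  f(G(y+y'))\le f(G(y)+G(y'))\le f(G(y))+f(G(y')).
\]
Part (iii) is the case of (ii) with one block and $f(z)=z$.
\end{proof}

\subsection{Upper bound}

The deviating agent draws $d$ independent samples of the prices. For each block
and each sample, she records the largest ratio of a price to its mean, and she
scales her bids on the block by the sum of these ratios. The samples and the
actual prices play symmetric roles. This yields $d+1$ identically distributed
outcomes, which together cover her target.

\begin{lemma}\label{lem:dev}
Let $v$ be $d$-block subadditive and let $o\in[0,1]^m$. Let $p$ be a random price
vector, and let $\mu_j$ be real numbers with $\mu_j>\E[p_j]$. There is a random
bid $a$, independent of $p$, such that
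\[
  \E[v(x(a,p))]\ge\frac{v(o)}{d+1}\qquad\text{and}\qquad
  \E[a_j]\le o_j\mu_j\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_r$ be the blocks of $v$, and put $F(y)=v(y\circ o)$. Let $p^0=p$,
and let $p^1,\dots,p^d$ be further independent copies of $p$. For
$t\in\{0,\dots,d\}$ and each block $\ell$, define
\[
  Z^t_\ell=\max_{j\in S_\ell}\frac{p^t_j+\mu_j-\E[p_j]}{\mu_j},\qquad
  \sigma^t_\ell=\frac1{d^2}\sum_{t'\ne t}Z^{t'}_\ell,\qquad
  y^t_\ell=\frac{\sigma^t_\ell}{\sigma^t_\ell+Z^t_\ell}.
\]
Each $Z^t_\ell$ is the maximum of at most $d$ positive variables of mean $1$. So
$Z_\ell^t>0$, $\E[Z_\ell^t]\le d$ and $\E[\sigma^t_\ell]\le1$. The bid is
\[
  a_j=o_j\,\mu_j\,\sigma^0_\ell\qquad\text{for }j\in S_\ell .
\]
It depends only on $p^1,\dots,p^d$, and $\E[a_j]\le o_j\mu_j$. If $j\in S_\ell$
and $o_j>0$, then $p_j\le\mu_jZ^0_\ell$ and $o_j\le1$ give
\[
  \frac{a_j}{a_j+p_j}\ge\frac{o_j\sigma^0_\ell}{o_j\sigma^0_\ell+Z^0_\ell}
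  \ge o_j\,y^0_\ell .
\]
Thus $x(a,p)\ge y^0\circ o$, and the agent's value is at least $F(y^0)$.

Next we show that $\sum_{t=0}^dy^t\ge\one$ in every realization. Fix a block
$\ell$, and let $w_t=Z^t_\ell/\sum_{t'=0}^dZ^{t'}_\ell$. Then $\sum_tw_t=1$ and
$y^t_\ell=h(w_t)$, where
\[
  h(w)=\frac{1-w}{1+(d^2-1)w},\qquad
  h''(w)=\frac{2d^2(d^2-1)}{(1+(d^2-1)w)^3}\ge0\quad\text{on }[0,1].
\]
By convexity,
\[
  \sum_{t=0}^dy^t_\ell\ge(d+1)\,h\Big(\frac1{d+1}\Big)=1 .
\]

We can therefore decrease the vectors $y^t$ to non-negative vectors $\hat y^t$
whose sum is exactly $\one$. Since $F$ is non-decreasing and subadditive,
\[
  \sum_{t=0}^dF(y^t)\ge\sum_{t=0}^dF(\hat y^t)\ge F(\one)=v(o).
\]
Exchanging $p^0$ and $p^t$ turns $y^0$ into $y^t$, so all the vectors $y^t$ have
the same distribution. Taking expectations gives $\E[F(y^0)]\ge v(o)/(d+1)$.
\end{proof}

\begin{theorem}\label{thm:blockUB}
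For $d$-block subadditive valuations, the PoA of the proportional allocation
mechanism is at most $d+1$, both for coarse correlated equilibria and for Bayesian
Nash equilibria with independent valuations.
\end{theorem}

\begin{proof}
Fix an equilibrium, an agent $i$ and $\varepsilon>0$. Put
$\mu_j=\beta_j+\varepsilon$, which exceeds $\E[p_{ij}]$.

In a coarse correlated equilibrium, let agent $i$ deviate to the bid of
Lemma~\ref{lem:dev} for $v_i$, $o_i$ and $p_i$. This bid is independent of
$\b_{-i}$, so
\[
  \E[u_i(\b)]\ge\frac{v_i(o_i)}{d+1}-\sum_jo_{ij}\mu_j .
\]
This is~\eqref{eq:goal} with $\rho=d+1$.

In a Bayesian Nash equilibrium, $p_i$ is independent of $v_i$. Given $v_i$, let
agent $i$ draw a fresh profile $\w_{-i}$ from $\prod_{k\ne i}D_k$, and then use
the bid of Lemma~\ref{lem:dev} with target $o_i^{(v_i,\w_{-i})}$. The equilibrium
condition gives
\[
  \E[u_i(\b)\mid v_i]\ge\E_{\w_{-i}}\bigg[\frac{v_i\big(o_i^{(v_i,\w_{-i})}\big)}{d+1}
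  -\sum_jo_{ij}^{(v_i,\w_{-i})}\mu_j\bigg].
\]
The profile $(v_i,\w_{-i})$ has the same distribution as $\v$. Averaging over
$v_i$ therefore gives~\eqref{eq:goal} with $\rho=d+1$ again.
\end{proof}

\subsection{Lower bound}

For concave valuations, Theorem~\ref{thm:complete} leaves a gap of less than
$1/m$. In the larger class we can close it, by letting agent $0$ of
Lemma~\ref{lem:gadget} obtain a small value from a very small share.

\begin{theorem}\label{thm:blockLB}
For $1\le d\le m$ and $d$-block subadditive valuations, the coarse correlated PoA
of the proportional allocation mechanism is exactly $d+1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:blockUB}, only the lower bound is needed. Adding resources
that nobody values changes nothing, so assume $m=d$. For $d=1$, Christodoulou et
al.~\cite[Section~6]{CST} give games with one resource and two subadditive agents
that have pure equilibria with ratio tending to $2$.

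Let $m=d\ge2$, $P=m/(m+1)^2$ and $1<\kappa<m$. Choose $y>0$ so small that
$y\le1/(m+1)^2$ and $\kappa/(1-y)\le m$. Define
\[
  \gamma=\frac1{(m+1)^2}+\kappa P\frac y{1-y},\qquad
  f(z)=\max\big\{z,\ \gamma\min\{1,z/y\}\big\}\quad(z\ge0).
\]
The function $f$ is non-decreasing, $f(0)=0$, and $f(z)/z$ is non-increasing. So
$f$ is subadditive, and all valuations in Lemma~\ref{lem:gadget} are $d$-block
subadditive by Proposition~\ref{prop:class}(ii).

We check~\eqref{eq:cond}. Since $\gamma\ge y$, we have $f(y)=\gamma$, and the left
side equals $1/(m+1)^2$. If $f(z)=z$, the condition follows from~\eqref{eq:amgm}.
Otherwise $f(z)=\gamma\zeta$, where $\zeta=\min\{1,z/y\}$. As
$z/(1-z)\ge\zeta y$,
\[
  f(z)-mP\frac z{1-z}\le\zeta(\gamma-mPy)\le\frac{\zeta}{(m+1)^2}\le\frac1{(m+1)^2},
\]
where the second inequality uses $\kappa/(1-y)\le m$.

Lemma~\ref{lem:gadget} now applies. As $N\to\infty$, $y\to0$ and $\kappa\to1$, the
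equilibrium welfare tends to $1/(m+1)^2+P=1/(m+1)$. The optimal welfare is at
least $f(1)\ge1$.
\end{proof}

\section{Polyhedral Environment}

In the polyhedral environment~\cite{NT,CST}, each agent $i$ receives a single rate
$r_i\ge0$. The rates must satisfy $\sum_i\alpha_{ij}r_i\le1$ for every resource
$j$, where the coefficients $\alpha_{ij}\ge0$ are fixed. Agent $i$ \emph{uses}
resource $j$ if $\alpha_{ij}>0$, and every agent uses at least one resource. Bids,
payments and shares are as before, and the mechanism assigns the rate
\[
  r_i=\min_{j:\,\alpha_{ij}>0}\frac{x_{ij}}{\alpha_{ij}}.
\]
The agent's value is $f_i(r_i)$, where $f_i:\mathbb R_+\to\mathbb R_+$ is
non-decreasing and $f_i(0)=0$. For subadditive $f_i$, the pure PoA is $2$ however
many resources the agents use~\cite{CST}. For coarse correlated equilibria, this
number determines the PoA.

\begin{theorem}
Let $1\le d\le m$. In polyhedral environments where every $f_i$ is subadditive and
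every agent uses at most $d$ resources, the coarse correlated PoA of the
proportional allocation mechanism is exactly $d+1$. If the functions $f_i$ are
drawn independently, the Bayesian PoA is at most $d+1$.
\end{theorem}

\begin{proof}
The game is the proportional allocation game with valuations
$v_i(x)=f_i(g_i(x))$, where $g_i(x)=\min_{j:\alpha_{ij}>0}x_j/\alpha_{ij}$ is
concave. Put the resources used by agent $i$ in one block, and every other
resource in a block of its own. By Proposition~\ref{prop:class}(ii), $v_i$ is
$d$-block subadditive. Every feasible rate vector $(r_i)_i$ is realized by the
feasible allocation $o_{ij}=\alpha_{ij}r_i$. So Theorem~\ref{thm:blockUB} gives
both upper bounds.

In the instances of Theorem~\ref{thm:blockLB}, each valuation is a subadditive
function of the smallest share among the same $d$ resources. These are polyhedral
instances with $\alpha_{ij}=1$ on those resources, which gives the lower bound.
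\end{proof}

\end{document}
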